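\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,times}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\lint}{\mathrm{int}}
\newcommand{\lbd}{\mathrm{bd}}
\newcommand{\lf}{\mathscr{L}}
\newcommand{\pf}{\mathscr{P}}
\newcommand{\dcl}{\mathrm{cl}_D(\pf)}
\newcommand{\ncl}{\overline{\pf}}
\newcommand{\LB}{\mathcal{L}_f}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
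\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\Large\bf A Short Proof of Duality for Matrix Legendre-Bregman Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Ji's duality theorem for Bregman divergences of
  Hermitian matrices, using a quadratic penalty and lower semicontinuity.
  The proof applies to every Legendre function, with no assumption on the domain
  of its conjugate, and it allows eigenvalues on the boundary.
  The statement needs one correction: the projection family must be closed with
  respect to the divergence.
  With the norm closure it is false already for $2\times2$ matrices.
  We also prove the norm-closure statement in every instance where it is true,
  namely whenever that closure meets the linear family in only one point.
\end{abstract}

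\section{Introduction}

The Bregman projection of a point onto an affine set can be described in two
ways. It is the feasible point of least divergence from the given point, and it
is the best approximation to the data within a parametrized dual family. For the
Kullback-Leibler divergence, this is the equivalence between maximum entropy and
maximum likelihood. Della Pietra, Della Pietra and Lafferty~\cite{DDL02} proved
such a duality for Bregman divergences of vectors under continuity assumptions.
When the affine set meets the interior of the domain, Bauschke~\cite{Bau03} gave
a short proof by convex duality. The difficulty is in the remaining case, where
Lagrange multipliers do not exist and the dual family has to be enlarged by limit
points.

Ji~\cite[Theorem 3.1]{Ji22} stated a duality theorem, including the boundary
case, for the divergence $D(X,Y)=\tr\bigl(f(X)-f(Y)-f'(Y)(X-Y)\bigr)$ of Hermitian
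matrices, where $f$ is a Legendre function and $\dom f^*$ is open. Let $\lf$ be
the linear family of matrices $X$ with $\ip{F_j}{X}=\ip{F_j}{X_0}$ for all $j$,
and let $\pf$ be the projection family of matrices
$(f^*)'(f'(Y_0)+\lambda\cdot F)$. The theorem says that $\lf$ meets the closure
of $\pf$ in a single point, which satisfies a Pythagorean identity, minimizes
$D(\cdot,Y_0)$ on $\lf$, and minimizes $D(X_0,\cdot)$ on the closure of $\pf$.

The meaning of ``closure'' matters here. The argument in~\cite{Ji22} takes limits
in norm. However, Weis and Knauf~\cite{WK12} found a Gibbs family of $3\times3$
density matrices whose norm closure contains states that do not maximize entropy.
For the relative entropy of density matrices, Weis~\cite{Wei14} proved complete
Pythagorean and projection theorems using instead the reverse information closure
of Csisz\'ar and Mat\'u\v{s}~\cite{CM03}. Its analog for a general $f$, which we
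call the \emph{divergence closure}, consists of the matrices $Y$ with
$\inf_{Z\in\pf}D(Y,Z)=0$. This paper has two main results, one for each closure.

First, we prove all assertions of the \emph{duality theorem} for the divergence
closure (Theorem~\ref{thm:duality}). The function $f$ is any Legendre function,
so the hypothesis on $\dom f^*$ is removed. The whole proof is in
Section~\ref{sec:duality}.

Second, we determine exactly when the theorem holds for the \emph{norm closure}.
It does not always hold, as a $2\times2$ example shows
(Proposition~\ref{pro:example}). In fact, the divergence closure is the only
subset of the norm closure for which the theorem is true for all $X_0$. For a
given $X_0$, the norm-closure statement holds if and only if $\lf$ meets the norm
closure in only one point (Theorem~\ref{thm:norm}). This covers commuting data
and strictly feasible constraints.

As a supplement, Section~\ref{sec:ineq} derives the other main result
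of~\cite{Ji22}, a trace inequality, without the Carlen-Lieb inequality used there.

\subsection{Techniques}

Following~\cite{DDL02}, Ji looks for the intersection point by minimizing
$D(X_0,\cdot)$ over the closure of $\pf$. This requires coercivity in the second
argument, which is the reason for the hypothesis on $\dom f^*$. It also requires
continuity of the Legendre-Bregman projection at the boundary, obtained from the
perturbation theorems of Mathias and of Davis and Kahan. Weis's proof for the
relative entropy attaches an exponential family to each face of the set of mean
values, and reaches non-exposed faces through chains of exposed ones. Faces are
also the tool used in~\cite{CM12} for commutative integral functionals.

We need neither perturbation bounds nor an analysis of faces. We minimize
$D(X,Y_0)+\frac n2r(X)$, where $r(X)$ is the squared violation of the
constraints. The minimizer $Z_n$ lies in $\pf$ and satisfies
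\[
  D(X,Y_0)=D(X,Z_n)+D(Z_n,Y_0)+n\,r(Z_n)\qquad\text{for all }X\in\lf.
\]
Taking $X=X_0$ shows that $(Z_n)$ has a limit point $Y^*\in\lf$. Taking $X=Y^*$
then shows that $Y^*$ is in the divergence closure.

To pass to the limit in the Pythagorean identity, we show that
$D(X,Z_n)\to D(X,Y)$ for all $X$ whenever $Z_n\to Y$ and $D(Y,Z_n)\to0$. For the
relative entropy this is~\cite[Proposition 5.16]{Wei14}, proved there by
perturbation theory. Here it follows from the observation that
$D(X,Z_n)-D(X,Y)$ is affine in $X$.

The individual ingredients are classical. Deriving multiplier rules from a
quadratic penalty is the method of McShane~\cite{McS73}. Prolonging a segment to
turn an inequality into an equality is a device used by Csisz\'ar~\cite{Csi75}.
The spectral formula~\eqref{eq:spectral} underlies the usual proof of Klein's
inequality; for matrix Bregman divergences see~\cite{KSD09}. The four-point
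identity in Lemma~\ref{lem:pyth}, and the deduction of the two minimization
properties from the Pythagorean identity, are as in~\cite{DDL02,Ji22}.

\section{Preliminary}

Let $\X$ be a Hilbert space of finite dimension $m$. For $S\subseteq\real$, let
$\Herm_S$ be the set of Hermitian operators on $\X$ with spectrum in $S$. For
Hermitian operators we use the inner product $\ip AB=\tr(AB)$ and its norm.

\subsection{Legendre Functions}

Throughout, $f:\real\to\real\cup\{+\infty\}$ is a \emph{Legendre} function. That
is, $f$ is convex and lower semicontinuous, the interval $\Delta=\dom f$ has
nonempty interior $\Delta_\lint$ on which $f$ is differentiable and strictly
convex, and $f'$ tends to $-\infty$ at a finite left endpoint of $\Delta$ and to
$+\infty$ at a finite right endpoint. Put
$\Delta_\lbd=\Delta\setminus\Delta_\lint$. Such a function is continuous on
$\Delta$. Its derivative is an increasing homeomorphism from $\Delta_\lint$ onto
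the interior $J$ of $\dom f^*$, with inverse $g=(f^*)'$, where $f^*$ is the
Fenchel conjugate~\cite[Theorems 10.2 and 26.5]{Roc70}.

We call an operator \emph{interior} if it lies in $\Herm_{\Delta_\lint}$. We use
the standard fact that $\tr f(\cdot)$ has gradient $f'(Y)$ at an interior $Y$.

\subsection{Bregman Divergence}

For $X\in\Herm_\Delta$ and interior $Y$, set
\[
  D(X,Y)=\tr f(X)-\tr f(Y)-\ip{f'(Y)}{X-Y}.
\]
Expanding the definition gives the three-point identity
\begin{equation}\label{eq:three}
  D(X,Y)=D(X,Z)+D(Z,Y)+\ip{f'(Z)-f'(Y)}{X-Z}
\end{equation}
for $X\in\Herm_\Delta$ and interior $Y,Z$.

The extension to the boundary is that of~\cite[Section 3.1]{Ji22}. Split
$Y\in\Herm_\Delta$ as $Y_\lint\oplus Y_\lbd$ according to whether its eigenvalues
are in $\Delta_\lint$ or $\Delta_\lbd$. Let $\X_{\lint(Y)}$ be the subspace on
which $Y_\lint$ acts, and let $A_{\lint(Y)}$ be the compression of an operator
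$A$ to it. For $X\in\Herm_\Delta$, write $X\triangleright Y$ if
$X=X_{\lint(Y)}\oplus Y_\lbd$.

\begin{definition}
  For $X,Y\in\Herm_\Delta$, the \emph{Bregman divergence} is
  $D(X,Y)=D(X_{\lint(Y)},Y_\lint)$ if $X\triangleright Y$, and $+\infty$
  otherwise. A Hermitian $\Lambda$ is \emph{admissible} for $Y$ if
  $f'(Y_\lint)+\Lambda_{\lint(Y)}$ has spectrum in $J$. In that case the
  \emph{Legendre-Bregman projection} is
  \[
    \LB(Y,\Lambda)=g\bigl(f'(Y_\lint)+\Lambda_{\lint(Y)}\bigr)\oplus Y_\lbd.
  \]
\end{definition}

We write $d(x,y)$ for the divergence when $m=1$. It takes values in $[0,+\infty]$
and vanishes exactly when $x=y$. It is infinite exactly when $y\in\Delta_\lbd$
and $x\ne y$.

\section{Duality for Hermitian Operators}\label{sec:duality}

\subsection{Basic Properties}

Let $X,Y\in\Herm_\Delta$ have orthonormal eigenbases $(u_i)$, $(v_j)$ with
eigenvalues $(x_i)$, $(y_j)$. With the convention $0\cdot\infty=0$,
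\begin{equation}\label{eq:spectral}
  D(X,Y)=\sum_{i,j}\lvert\ip{u_i}{v_j}\rvert^2\,d(x_i,y_j).
\end{equation}
For interior $Y$, this follows by expanding the traces, since the weights sum to
one over either index. For general $Y$, the sum is finite exactly when
$Xv_j=y_jv_j$ for all $y_j\in\Delta_\lbd$, that is, when $X\triangleright Y$.
Those $j$ then contribute zero, and the others contribute
$D(X_{\lint(Y)},Y_\lint)$.

\begin{lemma}\label{lem:basic}
  The divergence has the following properties.
  \begin{enumerate}
    \item[(a)] $D(X,Y)\ge0$, with equality if and only if $X=Y$.
    \item[(b)] $D$ is lower semicontinuous on $\Herm_\Delta\times\Herm_\Delta$.
    \item[(c)] For interior $Y$ and $c\in\real$, the set
      $\{X\in\Herm_\Delta\mid D(X,Y)\le c\}$ is compact.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The terms of~\eqref{eq:spectral} are nonnegative, and they all vanish
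  exactly when $Xv_j=y_jv_j$ for every $j$.

  (b) The function $d$ is lower semicontinuous on $\Delta\times\Delta$. Indeed,
  it is continuous where $y\in\Delta_\lint$ and takes its least value where
  $x=y$. At the remaining points it tends to $+\infty$, because $f$ is continuous
  and $\lvert f'\rvert$ blows up. Given $(X_n,Y_n)\to(X,Y)$, pass to a
  subsequence along which $D(X_n,Y_n)$ tends to its lower limit and the
  eigenbases and eigenvalues converge. The limits are eigenbases and eigenvalues
  of $X$ and $Y$. Now take lower limits in~\eqref{eq:spectral} term by term.

  (c) Suppose $D(X,Y)\le c$. For each $i$ there is a $j$ with
  $\lvert\ip{u_i}{v_j}\rvert^2\ge1/m$, so $x_i$ lies in
  $S=\bigcup_j\{x\in\Delta\mid d(x,y_j)\le mc\}$. Each $d(\cdot,y_j)$, extended
  by $+\infty$, is a lower semicontinuous convex function on $\real$ with a
  unique minimizer. Hence $S$ is compact, and so is $\Herm_S$. Our set is a
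  closed subset of $\Herm_S$ by~(b).
\end{proof}

\begin{lemma}\label{lem:limit}
  Suppose interior operators $Z_n$ converge to $Y\in\Herm_\Delta$ and
  $D(Y,Z_n)\to0$. Then $D(X,Z_n)\to D(X,Y)$ in $[0,+\infty]$ for every
  $X\in\Herm_\Delta$.
\end{lemma}

\begin{proof}
  If $D(X,Y)=+\infty$, this is Lemma~\ref{lem:basic}(b). Otherwise $X$ lies in
  the convex set $K=\{W\in\Herm_\Delta\mid W\triangleright Y\}$. Since
  $\Delta_\lint$ is open, $X'=Y+t(Y-X)$ also lies in $K$ for some $t>0$. The
  function $h_n(W)=D(W,Z_n)-D(W,Y)$ is affine on $K$, because the terms
  $\tr f(W_{\lint(Y)})$ cancel. Therefore
  \[
    t\,h_n(X)+h_n(X')=(1+t)\,h_n(Y)=(1+t)\,D(Y,Z_n)\longrightarrow0.
  \]
  Both $h_n(X)$ and $h_n(X')$ have nonnegative lower limit by
  Lemma~\ref{lem:basic}(b), so both tend to $0$.
\end{proof}

\subsection{Linear Families and Projection Families}

\begin{definition}
  Let $X_0,Y_0\in\Herm_\Delta$, let $F=(F_1,\dots,F_k)$ be Hermitian operators,
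  and write $\lambda\cdot F=\sum_j\lambda_jF_j$. The \emph{linear family} and the
  \emph{projection family} are
  \begin{align*}
    \lf&=\{X\in\Herm_\Delta\mid\ip{F_j}{X}=\ip{F_j}{X_0}\text{ for all }j\},\\
    \pf=\pf(Y_0,F)&=\{\LB(Y_0,\lambda\cdot F)\mid\lambda\in\real^k,\
      \lambda\cdot F\text{ admissible for }Y_0\}.
  \end{align*}
  The \emph{divergence closure} $\dcl$ is the set of $Y\in\Herm_\Delta$ for which
  there are $Z_n\in\pf$ with $Z_n\to Y$ and $D(Y,Z_n)\to0$.
\end{definition}

The requirement $Z_n\to Y$ turns out to be redundant (Corollary~\ref{cor:inf}).
When $Y_0$ is interior, $\pf$ is simply the set of interior $Z$ such that
$f'(Z)-f'(Y_0)$ is in the real span of the $F_j$.

\begin{lemma}\label{lem:nonempty}
  If $Y_0$ is interior, then $\lf\cap\dcl$ is nonempty.
\end{lemma}

\begin{proof}
  Put $r(X)=\sum_j\ip{F_j}{X-X_0}^2$. By Lemma~\ref{lem:basic}(b) and~(c), the
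  function $D(X,Y_0)+\frac n2r(X)$ has a minimizer $Z_n$ on $\Herm_\Delta$ for
  each $n\ge1$.

  This minimizer is interior. To see this, suppose $Z_nv=av$, where $v$ is a unit
  vector and $a$ is the left endpoint of $\Delta$. Replacing $Z_n$ by
  $Z_n+tvv^\dagger$ changes the objective by
  \[
    f(a+t)-f(a)+O(t)\le tf'(a+t)+O(t).
  \]
  This is negative for small $t>0$, since $f'(a+t)\to-\infty$. A right endpoint
  is excluded in the same way.

  The gradient of the objective therefore vanishes at $Z_n$:
  \[
    f'(Z_n)-f'(Y_0)=n\sum_j\ip{F_j}{X_0-Z_n}\,F_j.
  \]
  Thus $Z_n\in\pf$, and~\eqref{eq:three} gives
  \begin{equation}\label{eq:key}
    D(X,Y_0)=D(X,Z_n)+D(Z_n,Y_0)+n\,r(Z_n)\qquad\text{for all }X\in\lf.
  \end{equation}
  All three terms on the right are nonnegative.

  Taking $X=X_0$ shows that $D(Z_n,Y_0)$ is bounded and $r(Z_n)\to0$. By
  Lemma~\ref{lem:basic}(c), we may pass to a subsequence converging to some
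  $Y^*\in\Herm_\Delta$. Then $r(Y^*)=0$, so $Y^*\in\lf$. Taking $X=Y^*$
  in~\eqref{eq:key} and using Lemma~\ref{lem:basic}(b), we get
  \[
    \limsup_n D(Y^*,Z_n)\le D(Y^*,Y_0)-\liminf_n D(Z_n,Y_0)\le0.
  \]
  Hence $Y^*\in\dcl$.
\end{proof}

\begin{lemma}\label{lem:pyth}
  If $Y_0$ is interior and $Y^*\in\lf\cap\dcl$, then
  $D(X,Y)=D(X,Y^*)+D(Y^*,Y)$ for all $X\in\lf$ and $Y\in\dcl$.
\end{lemma}

\begin{proof}
  For $Z,Z'\in\pf$, the operator $f'(Z')-f'(Z)$ is in the span of the $F_j$. So
  by~\eqref{eq:three}, the function $D(\cdot,Z)-D(\cdot,Z')$ is constant on
  $\lf$. Comparing its values at $X$ and $Y^*$ gives
  \[
    D(X,Z)+D(Y^*,Z')=D(X,Z')+D(Y^*,Z).
  \]
  Let $Z\to Y$ and $Z'\to Y^*$ along sequences as in the definition of $\dcl$,
  and apply Lemma~\ref{lem:limit} to each of the four terms.
\end{proof}

\subsection{Duality Theorem}

\begin{theorem}\label{thm:duality}
  Let $f$ be any Legendre function, and let $X_0,Y_0\in\Herm_\Delta$ satisfy
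  $D(X_0,Y_0)<\infty$. There is an operator $Y^*\in\Herm_\Delta$ such that
  \begin{enumerate}
    \item $Y^*\in\lf\cap\dcl$,
    \item $D(X,Y)=D(X,Y^*)+D(Y^*,Y)$ for all $X\in\lf$ and $Y\in\dcl$,
    \item $Y^*=\argmin_{X\in\lf}D(X,Y_0)$,
    \item $Y^*=\argmin_{Y\in\dcl}D(X_0,Y)$.
  \end{enumerate}
  No other operator in $\Herm_\Delta$ has any one of these four properties.
\end{theorem}

\begin{proof}
  For interior $Y_0$, Items 1 and 2 are Lemmas~\ref{lem:nonempty}
  and~\ref{lem:pyth}. In general, put $B=(Y_0)_\lbd$. The operator $X_0$, the
  members of $\pf$ and their limits all have the form $W\oplus B$. On such
  operators,
  \[
    D(W\oplus B,W'\oplus B)=D(W,W'),\qquad
    \ip{F_j}{(W\oplus B)-(W'\oplus B)}=\ip{(F_j)_{\lint(Y_0)}}{W-W'}.
  \]
  So the two lemmas, applied on $\X_{\lint(Y_0)}$, give Item 1, and they give
  Item 2 for $X$ of this form. For any other $X$, both $D(X,Y)$ and $D(X,Y^*)$
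  are infinite, and Item 2 holds as well.

  The rest follows from Items 1 and 2. Since $X_0\in\lf$ and $Y_0\in\pf$, we have
  \[
    D(X,Y_0)=D(X,Y^*)+D(Y^*,Y_0),\qquad D(X_0,Y)=D(X_0,Y^*)+D(Y^*,Y)
  \]
  for $X\in\lf$ and $Y\in\dcl$. The constants $D(Y^*,Y_0)$ and $D(X_0,Y^*)$ are
  finite, as their sum is $D(X_0,Y_0)$. By Lemma~\ref{lem:basic}(a), $Y^*$ is the
  unique minimizer in Items 3 and 4. If $\hat Y$ satisfies Item 1, take
  $X=Y=\hat Y$ in the identity for $Y^*$. If $\hat Y$ satisfies Item 2, take
  $X=Y=Y^*$ in the identity for $\hat Y$. In both cases
  $D(\hat Y,Y^*)+D(Y^*,\hat Y)=0$, so $\hat Y=Y^*$.
\end{proof}

\begin{corollary}\label{cor:inf}
  $\dcl=\{Y\in\Herm_\Delta\mid\inf_{Z\in\pf}D(Y,Z)=0\}$.
\end{corollary}

\begin{proof}
  One inclusion is immediate. If the infimum is zero, then $Y\triangleright Y_0$,
  because all members of $\pf$ have the same boundary part. Item 4 with $X_0=Y$
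  gives $D(Y,Y^*)=0$, so $Y=Y^*\in\dcl$.
\end{proof}

\section{Duality for the Norm Closure}\label{sec:norm}

Let $\ncl$ be the norm closure of $\pf$ within $\Herm_\Delta$, the set on which
$D$ is defined. By the \emph{norm-closure statement} we mean the conclusion of
Theorem~\ref{thm:duality} with $\ncl$ in place of $\dcl$.

\subsection{A Counterexample}

The following is an unnormalized, two-dimensional instance of the phenomenon
discovered in~\cite{WK12}.

\begin{proposition}\label{pro:example}
  The norm-closure statement fails for $f(x)=x\ln x-x$ and
  \[
    X_0=\begin{pmatrix}e&0\\0&0\end{pmatrix},\quad
    Y_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
    F_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
    F_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},
  \]
  although $\dom f^*=\real$ is open and $D(X_0,Y_0)<\infty$.
\end{proposition}

\begin{proof}
  Here $\lf=\{\diag(x,0)\mid x\ge0\}$ and $D(\diag(x,0),Y_0)=x\ln x-x+2$. So
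  Item 3 forces $Y^*=\diag(1,0)$. The matrix $H_n=(1-n^2)F_1+nF_2$ has
  eigenvectors $(n,1)$ and $(1,-n)$, with eigenvalues $1$ and $-n^2$. Hence the
  members $\exp H_n$ of $\pf$ converge to $X_0$. Thus $X_0\in\ncl$, and Item 4
  forces $Y^*=X_0\ne\diag(1,0)$.
\end{proof}

The step of~\cite{Ji22} that fails in this example is its Lemma 3.10. The
four-point identity is verified there for two operators related by a
Legendre-Bregman projection, and is then used for arbitrary members of $\ncl$.
Lemma~\ref{lem:limit} justifies this passage to the limit for $\dcl$.

No other choice of closure repairs the statement. Fix $Y_0$ and $F$, and suppose
Theorem~\ref{thm:duality} holds for all $X_0\triangleright Y_0$ with a set
$\mathscr S\subseteq\ncl$ in place of $\dcl$. Since $X_0$ always belongs to its
own linear family, Items 1 and 3 show that $X_0\in\mathscr S$ if and only if
$X_0$ minimizes $D(\cdot,Y_0)$ on that family. The same condition characterizes
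$X_0\in\dcl$. As every $Y\in\ncl$ satisfies $Y\triangleright Y_0$, we conclude
that $\mathscr S=\dcl$.

\subsection{An Exact Criterion}

We need a special case of~\cite[Lemma 3.3]{Ji22}, for which we give a direct
proof.

\begin{lemma}\label{lem:proj}
  Suppose interior operators $Z_n$ converge to $Y\in\Herm_\Delta$, and $\Lambda$
  is admissible for $Y$. Then, along a subsequence, $\Lambda$ is admissible for
  $Z_n$ and $\LB(Z_n,\Lambda)\to\LB(Y,\Lambda)$.
\end{lemma}

\begin{proof}
  Take orthonormal eigenbases $(v_i^n)$ of $f'(Z_n)$ and $(w_j^n)$ of
  $f'(Z_n)+\Lambda$, with eigenvalues $\eta_i^n$ and $\theta_j^n$. Then
  \begin{equation}\label{eq:eig}
    (\theta_j^n-\eta_i^n)\ip{v_i^n}{w_j^n}=\ip{v_i^n}{\Lambda w_j^n},
  \end{equation}
  and the right side is bounded. Pass to a subsequence along which the vectors
  converge to $v_i,w_j$ and the eigenvalues converge to
  $\eta_i,\theta_j\in[-\infty,+\infty]$. The $v_i$ form an eigenbasis of $Y$,
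  with eigenvalues $y_i$, say. If $y_i\in\Delta_\lint$ then $\eta_i=f'(y_i)$. If
  $y_i$ is the left or right endpoint of $\Delta$, then $\eta_i$ is $-\infty$ or
  $+\infty$ respectively.

  Suppose $\theta_j$ is finite. By~\eqref{eq:eig}, $w_j$ is orthogonal to each
  $v_i$ with $\eta_i$ infinite, so $w_j\in\X_{\lint(Y)}$. The limits
  of~\eqref{eq:eig} for the other $i$ say that
  $(f'(Y_\lint)+\Lambda_{\lint(Y)})w_j=\theta_jw_j$. Hence $\theta_j\in J$ and
  $\LB(Y,\Lambda)w_j=g(\theta_j)w_j$.

  Suppose $\theta_j$ is infinite. By~\eqref{eq:eig}, $w_j$ is a combination of
  the $v_i$ with $\eta_i=\theta_j$. So $\Delta$ contains an endpoint $a$ on the
  corresponding side, and $\LB(Y,\Lambda)w_j=Yw_j=aw_j$. The interval $J$ is
  unbounded on that side, and $g$ tends to $a$ there.

  In both cases $\theta_j^n\in J$ for large $n$, and $g(\theta_j^n)$ tends to the
  eigenvalue of $\LB(Y,\Lambda)$ at $w_j$. The claim follows from
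  $\LB(Z_n,\Lambda)=\sum_jg(\theta_j^n)\,w_j^n(w_j^n)^\dagger$.
\end{proof}

\begin{theorem}\label{thm:norm}
  Under the hypotheses of Theorem~\ref{thm:duality}, the norm-closure statement
  holds if and only if $\lf\cap\ncl$ has only one element.
\end{theorem}

\begin{proof}
  Necessity is part of the statement. Conversely, suppose $\lf\cap\ncl$ has only
  one element, which must be the operator $Y^*$ of Theorem~\ref{thm:duality}. By
  the second paragraph of the proof of that theorem, it suffices to prove Item 2
  for each $Y\in\ncl$.

  Let $Z_n\in\pf$ converge to $Y$. Whenever $\LB(Z_n,\lambda\cdot F)$ is defined,
  it lies in $\pf$, because $f'$ and $g$ are inverse to each other. So
  Lemma~\ref{lem:proj}, applied on $\X_{\lint(Y_0)}$, gives
  $\pf(Y,F)\subseteq\ncl$.

  If $D(\cdot,Y)$ is infinite on all of $\lf$, then both sides of Item 2 are
  infinite. Otherwise, choose $X_1\in\lf$ with $D(X_1,Y)<\infty$ and apply
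  Theorem~\ref{thm:duality} to the pair $(X_1,Y)$. It gives
  $\hat Y\in\lf\cap\mathrm{cl}_D(\pf(Y,F))$ such that
  $D(X,Y)=D(X,\hat Y)+D(\hat Y,Y)$ for all $X\in\lf$. Since
  $\hat Y\in\lf\cap\ncl$, we have $\hat Y=Y^*$.
\end{proof}

\begin{corollary}
  Under the hypotheses of Theorem~\ref{thm:duality}, the norm-closure statement
  holds in each of the following cases.
  \begin{enumerate}
    \item[(a)] The operators $Y_0,F_1,\dots,F_k$ commute.
    \item[(b)] The family $\lf$ contains $W\oplus(Y_0)_\lbd$ for some interior
      operator $W$ on $\X_{\lint(Y_0)}$. This is automatic if $\Delta$ is open.
  \end{enumerate}
\end{corollary}

\begin{proof}
  As before, we may assume that $Y_0$ is interior. Let $Z_n\in\pf$ converge to
  $Y\in\lf$. It suffices to show $D(Y,Z_n)\to0$, for then
  $Y\in\lf\cap\dcl=\{Y^*\}$.

  (a) The $Z_n$ and $Y$ are diagonal in a common basis, so we need $d(y,z)\to0$
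  as $z\to y$ within $\Delta_\lint$. This is clear for $y\in\Delta_\lint$. For
  $y\in\Delta_\lbd$ and $z$ near $y$, we have $f'(z)(y-z)\ge0$, so
  $0\le d(y,z)\le f(y)-f(z)\to0$.

  (b) Choose a closed ball of interior operators around $W$, of radius
  $\varepsilon>0$, and a bound $c$ for $D(\cdot,Y_0)$ on it. Put
  $\Lambda_n=f'(Z_n)-f'(Y_0)$. By~\eqref{eq:three}, $\ip{\Lambda_n}{X-Z_n}\le c$
  for all $X$ in the ball. Maximizing over $X$ and using
  $\ip{\Lambda_n}{W}=\ip{\Lambda_n}{Y}$, we get
  $(\varepsilon-\norm{Y-Z_n})\norm{\Lambda_n}\le c$. So $f'(Z_n)$ is bounded,
  and $D(Y,Z_n)\to0$ follows from the definition of $D$.
\end{proof}

\section{The Trace Inequality}\label{sec:ineq}

The approximate information projection algorithms of~\cite{Ji22} also rely on the
following inequality, which is the content of Lemma 5.1 there. The ordinary
Golden-Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ suffices to prove it,
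provided Jensen's inequality is applied first, and to the logarithm. The same
Jensen step is used in~\cite{BFT17} for the measured relative entropy.

\begin{proposition}
  Let $Y\succ0$, let $F_j\succeq0$ sum to the identity, and let
  $\delta_j\in\real$. Then
  \[
    \tr\exp(\ln Y+\delta\cdot F)\le\sum_je^{\delta_j}\tr(YF_j).
  \]
\end{proposition}

\begin{proof}
  Jensen's operator inequality~\cite{HP03} for the operator concave function
  $\ln$ states that
  $\sum_jA_j^\dagger(\ln X_j)A_j\preceq\ln\sum_jA_j^\dagger X_jA_j$ whenever
  $X_j\succ0$ and $\sum_jA_j^\dagger A_j=I$. With $A_j=F_j^{1/2}$ and
  $X_j=e^{\delta_j}I$, it gives $\delta\cdot F\preceq\ln Q$, where
  $Q=\sum_je^{\delta_j}F_j$. Since $\tr\exp$ is monotone for the order $\preceq$,
  \[
    \tr\exp(\ln Y+\delta\cdot F)\le\tr\exp(\ln Y+\ln Q)\le\tr(YQ).\qedhere
  \]
\end{proof}

\section{Summary}

Duality for matrix Bregman projections holds for every Legendre function once the
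projection family is closed in divergence. It follows from the penalty
identity~\eqref{eq:key} and lower semicontinuity. For the norm closure, the only
obstruction is a second point of intersection with the linear family.

The convergence proofs in~\cite[Section 4]{Ji22} find a norm limit point of the
iterates in $\lf$ and identify it with $Y^*$. That identification is valid under
the condition of Theorem~\ref{thm:norm}. When the condition fails, it needs a
separate argument, which we have not pursued here.

\end{document}
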